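# A Randomized Method for Orthogonal Loadings Partial Least Squares That Is Stable for Every Scaling of the Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a direct randomized method that computes all the scores and loadings of univariate orthogonal loadings partial least squares for $n\times k$ data in $O(nk\min(n,k))$ operations. Let $\varepsilon<1$ be the unit roundoff times a fixed, large power of $nk/\delta$, and exclude overflow and underflow. With probability at least $1-\delta$, every computed score and loading is within relative error $\varepsilon$ of the exact one for data in which the response and each individual predictor have changed by a relative amount at most $\varepsilon$. The bound depends neither on the scales of the predictors nor on their collinearity. It follows that a matrix of full column rank can be reduced to bidiagonal form at cubic cost while keeping, up to a polynomial factor, the relative accuracy of singular values known for Jacobi's method.

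*Key words and phrases:* Backward error, bidiagonal reduction, Givens rotations, relative accuracy, variance inflation factors.

## 1 Introduction

Orthogonal loadings partial least squares (PLS) [1,2] writes a data matrix as $X=\sum_i t_ip_i^T$ with orthonormal $p_i$. Goutis [3] showed that its regression step can be omitted, and examined the numerical stability of the resulting recursion only by simulation. PLS is closely tied to Golub–Kahan bidiagonalization [4,5]. Goutis' recursion is the projection form of the one-sided reduction later studied by Ralha [6] and stabilized by Barlow, Bosner and Drmač [7]. PLS by Householder bidiagonalization is known to be stable [8], and many algorithms are compared in [9].

The guarantees in [7,8] are normwise: they allow each predictor to change by a rounding error in the *largest* predictor. A variable on a small scale may therefore be lost altogether. Ordinary least squares by QR factorization has a stronger, columnwise guarantee, under which each predictor changes by a rounding error relative to itself [10]. PLS is not invariant under rescaling of the predictors, so it cannot obtain this guarantee by standardizing them.

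The same obstacle is well known for the singular value decomposition. A bidiagonal matrix determines its singular values to high relative accuracy [11], but the reduction to that form can destroy the small ones. Jacobi's iterative method is used instead when they matter [12]. The closest work to ours is that of Barlow [13], who combined pivoted QR with a Givens reduction. His columnwise bound depends on the growth of the trailing submatrices. For diagonal matrices there is an accurate method of Laurie [14].

In this paper we give a randomized method with a columnwise guarantee for data of any shape and rank. The bound holds with high probability, barring overflow and underflow, and contains no growth factor or condition number. We know of no earlier direct PLS algorithm or bidiagonal reduction with such a bound. We consider one response and compute all the factors.

The method is the classical Givens reduction, preceded by two randomized QR factorizations. Several ingredients are borrowed:

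- successive QR factorizations, from Stewart [15];
- random rank revelation, from Demmel, Dumitriu and Holtz [16];
- small random perturbations of the input, from Banks et al. [17];
- the conversion of rowwise errors into multiplicative ones, from the analysis of Jacobi's method [12].

The new steps are Lemma 2.5, which reconciles two separate error analyses of one computation, and Lemma 2.6, which keeps the rounding errors from defeating the randomization.

## 2 Orthogonal Loadings PLS in Floating Point

Let $X$ be $n\times k$ with nonzero columns $x_1,\dots,x_k$, let $y\neq0$, and put $m=\min(n,k)$. Centering plays no part. Norms are Euclidean for vectors and Frobenius for matrices. Goutis' recursion starts from $E_0=X$, $t_0=y$ and computes

$$p_i=\frac{E_{i-1}^Tt_{i-1}}{\|E_{i-1}^Tt_{i-1}\|},\qquad t_i=E_{i-1}p_i,\qquad E_i=E_{i-1}-t_ip_i^T. \tag{1}$$

It can fail even for orthogonal predictors. Take $X=\operatorname{diag}(1,s,s^3)$, $y=(1,1,1)^T$ and $s=2^{-30}$ in IEEE double precision. Every sum either cancels exactly or rounds to its largest term, and we obtain

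$$p_1=(1,s,s^3)^T,\quad t_1=(1,s^2,s^6)^T,\quad p_2=-(s^3,1,s^2)^T,\quad t_2=(s,-s,-s^5)^T,\quad p_3=(1,s^7,s)^T.$$

The third loading nearly repeats the first, although it should be orthogonal to it.

We will compute the factors of (1) from a bidiagonal form. Suppose that

$$X=GBP^T,\qquad G^Ty=\beta_1e_1, \tag{2}$$

where $G$ and $P$ have $m$ orthonormal columns $g_i$ and $p_i$. Here $B$ is lower bidiagonal with $B_{ii}=\alpha_i$ and $B_{i+1,i}=\beta_{i+1}$, and all $\alpha_i,\beta_i$ are positive. Then $X^Ty=\alpha_1\beta_1p_1$, and the part of $X^TXp_i$ orthogonal to $p_1,\dots,p_i$ is $\alpha_{i+1}\beta_{i+1}p_{i+1}$. Hence the $p_i$ are exactly the loadings of (1), and the scores are

$$t_i=\alpha_ig_i+\beta_{i+1}g_{i+1}\quad(i<m),\qquad t_m=\alpha_mg_m. \tag{3}$$

Fix $0<\delta<1$ and put $K=100nk/\delta$. Our method uses two operations.

A *grading step* with parameter $\eta$ acts on a matrix $M$ of size $m\times k$ or $k\times m$. Let $D$ be the diagonal matrix of computed column norms. Number the columns so that these decrease, restoring the original order afterwards. Let $N$ have independent standard normal entries. Let the square matrix $Z$ have such entries below the diagonal in its first $m$ columns, and zeros elsewhere. Compute

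$$M_1=M+\eta ND,\qquad L=I+Z/(2K),\qquad M_1L=QR,\qquad W=RL^{-1}. \tag{4}$$

The QR factorization is Householder's, $Q$ has $m$ columns, and $W$ is found by substitution. The output is $(Q,W)$.

A *sweep* determined by $x\in\mathbb R^q$ applies rotations in the planes $(q-1,q),\dots,(1,2)$, in this order, to reduce $x$ to $\|x\|e_1$. Put $\tau_q=x_q$ and $\tau_l=(x_l^2+\tau_{l+1}^2)^{1/2}$. The rotation in the plane $(l,l+1)$ has cosine $x_l/\tau_l$ and sine $\tau_{l+1}/\tau_l$, and is omitted if $\tau_l=0$. For $q=1$ the sweep only corrects the sign. The product $J$ of the rotations is upper Hessenberg. The reduced vector is stored as its computed norm followed by zeros.

Let $u$ be the unit roundoff and $d$ the computed norm of $y$. Let $\nu_1,\nu_2$ be standard normal $m$-vectors, all random quantities being independent. Put $\eta_2=K^{c_1}u$ and $\eta_1=K^{c_1}\eta_2$, where the absolute constant $c_1$ is fixed in the proof of Theorem 2.1. The method is as follows.

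1. If $n>k$, compute the Householder factorization $X=Q_0X_0$ with $X_0$ square, and $y_0=Q_0^Ty$. Otherwise put $Q_0=I$, $X_0=X$, $y_0=y$.
2. Grade $X_0$ with parameter $\eta_1$, obtaining $(Q_1,Y_1)$. Put $y_1=Q_1^T(y_0+\eta_1d\,\nu_1)$.
3. Grade $Y_1^T$ with parameter $\eta_2$, obtaining $(Q_2,Y^T)$. Put $z=y_1+\eta_2d\,\nu_2$.
4. Working on a copy of the $m\times m$ matrix $Y$, do the following for $i=1,\dots,m$.
   - Sweep rows $i,\dots,m$. The sweep is determined by $z$ if $i=1$, and otherwise by entries $i,\dots,m$ of column $i-1$. Call the computed norm $\beta_i$.
   - Sweep columns $i,\dots,m$, as determined by entries $i,\dots,m$ of row $i$. Call the computed norm $\alpha_i$.
5. Accumulate the row sweeps in $U^T$ and the column sweeps in $V^T$. Return $B$, $G=Q_0Q_1U$, $P=Q_2V$ and the scores (3).

Apart from two sorts, this takes $O(nkm)$ operations.

We assume that each arithmetic operation and square root has relative error at most $u$, and that the random numbers are supplied to this precision. We assume throughout that $u$ is below a sufficiently high negative power of $K$. The letters $c$ and $C$ denote absolute constants, which may change from line to line and do not depend on $c_1$.

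Bars denote entrywise absolute values. If $D$ is diagonal with decreasing positive entries and $T$ is lower triangular, then

$$|DTD^{-1}|\le|T|. \tag{5}$$

For a matrix $R$ with at most $m$ rows $r_l$, define

$$\gamma(R)=\max_l\frac{\|r_l\|}{\operatorname{dist}(r_l,\ \text{span of the other rows})}.$$

We take $\gamma=\infty$ if the rows are dependent and $\gamma=1$ if there are none. Thus $\gamma(R)^2=\max_l(RR^T)_{ll}((RR^T)^{-1})_{ll}$ is the largest variance inflation factor of the rows. It is unchanged by rescaling the rows or applying an isometry to them.

We begin with three general lemmas.

**Lemma 2.1** *Suppose that $\gamma(R)<\infty$.*

(a) $|a_l|\,\|r_l\|\le\gamma(R)\|a^TR\|$ *for every vector $a$.*

(b) *If $\|\Phi\|\le1/3$, then $\gamma(R(I+\Phi))\le2\gamma(R)$.*

(c) *If $\|r_l'-r_l\|\le\theta\|r_l\|$ for all $l$, then $R'=R(I+\Phi)$, where $\Phi=R^+(R'-R)$ and $\|\Phi\|\le m\gamma(R)\theta$.*

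*Proof.* Parts (a) and (b) follow from the definition. For (c), we have $RR^+=I$, and the norm of column $l$ of $R^+$ is the reciprocal of the distance in the definition of $\gamma$. □

**Lemma 2.2** *If $\|\Phi\|\le1/10$, then $I+\Phi$ is a unit lower triangular matrix times an upper triangular one. It is also a lower triangular matrix times an orthogonal one. All four factors are within $C\|\Phi\|$ of $I$.*

*Proof.* Write $F_-$ for the strictly lower part of $F$, and $F_+=F-F_-$. The map $F\mapsto\Phi-F_-F_+$ preserves the ball $\|F\|\le2\|\Phi\|$ whenever $\|\Phi\|\le1/2$. A fixed point gives $I+\Phi=(I+F_-)(I+F_+)$. Applying this to $(I+\Phi)(I+\Phi)^T$ shows that its Cholesky factor $T$ is within $C\|\Phi\|$ of $I$. Finally, $T^{-1}(I+\Phi)$ is orthogonal. □

**Lemma 2.3** *A standard normal vector in $\mathbb R^q$ lies within distance $t$ of the zero set of a given nonzero polynomial of degree at most $b$ with probability at most $Cqbt$.*

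*Proof.* For a point uniform in a ball of radius $\rho$, the probability is at most $Cqbt/\rho$. This is the codimension one case of the tube bound of Basu and Lerario [18, Theorem 1.1]. Conditionally on the norm $\rho$ of a standard normal vector in $\mathbb R^{q+2}$, its first $q$ coordinates are uniform in the ball of radius $\rho$. Since $\mathbb E\rho^{-1}\le1$, the result follows. □

The next two lemmas describe the rounding errors. We use the standard analysis of Householder QR [10, Section 19.3]. The computed triangular factor is exact for a matrix whose columns have relative errors at most $K^cu$, with an exactly orthonormal factor $Q$. Forming or applying $Q$ has normwise relative error at most $K^cu$. From now on, $Q_0,Q_1,Q_2$ denote these exact factors, and $M_1,L$ denote the exact expressions in (4).

**Lemma 2.4** *Suppose that $M$ has no zero column and $\|N\|,\|Z\|\le K$. For the computed output $W$ of a grading step there are $W^\circ,\Delta,\Delta'$, with $\|\Delta\|,\|\Delta'\|\le K^cu$, such that*

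$$M_1+\Delta D=QW^\circ,\qquad M_1+\Delta'D=QW. \tag{6}$$

*Moreover, $W^\circ L$ is upper trapezoidal, and each row of $W$ differs from that of $W^\circ$ by a relative amount at most $K^cu$.*

*Proof.* We have $\|M_1D^{-1}\|\le C\sqrt k$. The error in the product is bounded entrywise by $Cku(|M|+\eta|N|D)|L|$. By (5) and the analysis of QR, the computed $R$ satisfies $M_1L+\Delta_1D=QR$ with $\|\Delta_1\|\le K^cu$. Put $W^\circ=RL^{-1}$ and $\Delta=\Delta_1DL^{-1}D^{-1}$. Since $\|L-I\|\le1/2$, the matrices $|L|$ and $|L^{-1}|$ have spectral norm at most 2, so (5) bounds $\Delta$.

Substitution gives $|WL-R|\le Cku|W||L|$, and therefore

$$|W-W^\circ|\le Cku\,|W||L||L^{-1}|.$$

This proves the assertion about rows. With (5) it also gives $\|(W-W^\circ)D^{-1}\|\le Cku\|WD^{-1}\|$, which yields the second equation of (6). □

Now consider step 4 after $h$ sweeps, of which $i=\lceil h/2\rceil$ were on rows and $j=\lfloor h/2\rfloor$ on columns. Let $U^T$ and $V^T$ be the products of the *exact* sweeps determined by the stored vectors. The letter $Y$ continues to denote the matrix that entered step 4. Put

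$$\gamma_h=\max\{\gamma(\text{last }m-i\text{ rows of }U^TY),\ \gamma(\text{last }m-j\text{ rows of }V^TY^T)\}.$$

**Lemma 2.5** *Suppose that $\gamma_0,\dots,\gamma_{h-1}\le\Gamma$ and that $\theta=m^5\Gamma^2u$ is below a suitable absolute constant. Then there are an upper triangular $A$ and a lower triangular $A'$, both within $C\theta$ of $I$, such that*

$$S=A\,U^TYV\,A' \tag{7}$$

*has the following properties.*

(a) *For $l<i$, column $l$ vanishes below row $l+1$, and $S_{l+1,l}$ is $\beta_{l+1}$ times a factor within $C\theta$ of 1.*

(b) *For $l\le j$, row $l$ vanishes to the right of the diagonal, and $S_{ll}$ is $\alpha_l$ times a factor within $C\theta$ of 1.*

*The last $m-i$ rows of $A$ and the last $m-j$ columns of $A'$ can be taken to be those of $I$.*

*Proof.* The computed norms, sines and cosines have relative errors at most $Cmu$. In a sweep, each input coordinate reaches each output coordinate along at most one path. Hence the error in applying $J$ to a vector $a$ is bounded entrywise by

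$$Cm^2u\,|J||a|. \tag{8}$$

We first follow the rows. We maintain a matrix $H=U^TYV(I+\Phi)$ that has property (a) and whose last $m-i$ rows are exactly the stored ones. Initially $H=Y$. Suppose this holds before some sweep, and call those rows $R$. By Lemma 2.1(b), $\gamma(R)\le2\Gamma$.

Apply the exact sweep to $H$. The result has the same form, with $\|\Phi\|$ unchanged, and has property (a) for the updated $i$. Indeed, a column sweep leaves the finished columns alone. A row sweep also leaves them alone, and every row sweep after the first is determined by a column of $R$, which it reduces exactly.

Let $R^\circ$ be the last $m-i$ rows of this result, for the updated $i$, and let $R'$ be their stored counterparts. After a column sweep, (8) gives $\|r'_l-r_l^\circ\|\le Cm^3u\|r_l^\circ\|$. After a row sweep, we have $r_l^\circ=\sum_qa_qr_q$, where $a^T$ is a row of $J$. Then (8) and Lemma 2.1(a) give

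$$\|r_l'-r_l^\circ\|\le Cm^2u\sum_q|a_q|\,\|r_q\|\le Cm^3\Gamma u\,\|r_l^\circ\|.$$

For each of the first $h-1$ sweeps we also have $\gamma(R^\circ)\le2\Gamma$. Lemma 2.1(c) then gives $R'=R^\circ(I+\Phi')$ with $\|\Phi'\|\le Cm^4\Gamma^2u$. The first $i-1$ columns of $R'-R^\circ$ vanish, and hence so do those of $\Phi'$. Multiplying the whole matrix on the right by $I+\Phi'$ therefore preserves (a) and restores agreement with the stored rows.

At sweep $h$ we apply only the exact sweep. We obtain $H=U^TYV(I+\Phi)$ with property (a) and $\|\Phi\|\le C\theta$.

Next we follow the columns of the same computation, keeping the last $m-j$ of them equal to the stored ones. Every column sweep is determined by a row of this block. The transposed argument therefore gives $H'=(I+\Psi)U^TYV$ with property (b) and $\|\Psi\|\le C\theta$.

To combine the two, use Lemma 2.2 to write $I+\Psi=TA$ and $I+\Phi=A'T'$, where $T,A'$ are lower triangular and $A,T'$ are upper triangular. Then

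$$S=A\,H\,(T')^{-1}=T^{-1}H'A'.$$

In the first expression, $H$ is multiplied on both sides by upper triangular matrices. This preserves the zeros in (a), and multiplies each entry named there by two diagonal entries that are close to 1. The second expression gives (b) in the same way.

Finally, mixing the last $m-i$ rows or the last $m-j$ columns of $S$ affects neither property, because $i-1\le j\le i$. We may therefore cancel the trailing diagonal blocks of $A$ and $A'$. □

It remains to bound the $\gamma_h$. The difficulty is that the rounding errors depend on the random numbers and can change the later sweeps completely. We therefore prove a statement that holds for all small perturbations at once.

Consider either grading step. Let $v_1$ be the exact value of $y_0+\eta_1d\nu_1$ in the first step, and of $y_1+\eta_2d\nu_2$ in the second. Let $\omega$ list the random entries of $N,Z,\nu$ for that step; there are at most $3nk$ of them. Given $\Delta,\Psi,\Phi$ and a vector $e$, put

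$$M^\circ=M_1+\Delta D,\qquad \tilde M=(I+\Psi)M^\circ(I+\Phi),\qquad \tilde v=v_1+d\,e. \tag{9}$$

Let $w=\tilde v$ in the first step and $w=\tilde M\tilde v$ in the second. For $0\le s\le m$, consider the $m$ vectors

$$(\tilde M\tilde M^T)^lw\quad(0\le l<s),\quad\text{followed by the first }m-s\text{ columns of }(I+\Psi)M^\circ L. \tag{10}$$

If they are independent, let $\tilde Q_s$ consist of the last $m-s$ vectors of their Gram–Schmidt orthonormalization.

**Lemma 2.6** *There is an absolute constant $c_0$ with the following property. Fix the input of the step, and suppose that $M$ has no zero column and the incoming response has norm at most $2d$. Then with probability at least $1-1/K$ we have $\|\omega\|\le K$ and, for all $s$ and all $\Delta,\Psi,\Phi,e$ of norm at most $\eta K^{-c_0}$, the vectors (10) are independent and*

$$\gamma(\tilde Q_s^T\tilde M)\le K^{c_0}.$$

*Proof.* By Markov's inequality, $\|\omega\|>K$ has probability at most $0.03/K$. We work outside this event. A subscript $[l]$ selects the first $l$ columns of a matrix.

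For small $F$, apply Lemma 2.2 to the second factor of $(I+F)L=L(I+L^{-1}FL)$. This gives a $Z'$ with the same zero pattern as $Z$ such that

$$\|Z'-Z\|\le CK\|F\|,\qquad \operatorname{span}\,((I+F)L)_{[l]}=\operatorname{span}\,(I+Z'/(2K))_{[l]}\quad(l\le m). \tag{11}$$

*No perturbation.* First take $\Delta,\Psi,\Phi,e$ to be zero. Almost surely, $M_1$ has $m$ distinct nonzero singular values and $w$ has a nonzero component along each corresponding left singular vector. The first $s$ vectors of (10) are then independent and lie in the range of $M_1$.

Condition on $N$ and $\nu$, and let $s<m$. Choose an orthonormal basis $Q'$ of the orthogonal complement of these $s$ vectors in that range, such that $Q'^TM_1=\Sigma\,\Xi^T$. Here $\Sigma$ is diagonal with decreasing positive entries, and $\Xi$ has $m-s$ orthonormal columns. Neither depends on $Z$.

Put $\Omega=\Xi^TL_{[m-s]}$, with leading blocks $\Omega_l=\Xi_{[l]}^TL_{[l]}$. The polynomial $\det\Omega_l$ in $Z$ is nonzero, since the spans of $L_{[l]}$ are dense among $l$-dimensional subspaces as $Z$ ranges over all real values.

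Suppose that $\|\Omega_la\|<\tau$ for a unit vector $a$. Put

$$f=L_{[l]}a,\qquad F=-\Xi_{[l]}\Xi_{[l]}^Tff^T/\|f\|^2.$$

Then $\|F\|\le2\tau$ and $\Xi_{[l]}^T(I+F)f=0$. By (11), $Z$ is within $CK\tau$ of a zero of $\det\Omega_l$. Take $\tau=K^{-c}$ with $c$ large. By Lemma 2.3, outside probability $1/(4K)$, all singular values of all the $\Omega_l$ are at least $\tau$, for every $s$.

We can then write $\Omega=TT'$ with $T$ unit lower triangular and $T'$ upper triangular. Column $l$ of $T$ is $\Omega_{[l]}\Omega_l^{-1}e_l$. The part of row $l$ of $T^{-1}$ to the left of the diagonal is $-(\Omega_{l1},\dots,\Omega_{l,l-1})\Omega_{l-1}^{-1}$. Hence $\|T\|,\|T^{-1}\|\le\lambda$, where $\lambda=3m/\tau$.

As in Wilkinson's treatment of the QR iteration [19], take the QR factorization $\Sigma T\Sigma^{-1}=Q''R''$. By (5), $\|R''\|,\|R''^{-1}\|\le\lambda$. Since $Q'^TM_1L_{[m-s]}=Q''(R''\Sigma T')$, the vectors (10) are independent and $\tilde Q_s=Q'Q''$ up to column signs. Moreover,

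$$(Q'Q'')^TM_1=\Sigma\,(\Sigma^{-1}R''\Sigma)\,T^{-1}\,\Xi^T.$$

By the transpose of (5), $\Sigma^{-1}R''\Sigma$ and its inverse have norm at most $\lambda$. The leading $\Sigma$ only scales the rows. Therefore $\gamma(\tilde Q_s^TM_1)\le\lambda^4$.

*Perturbations of $\omega$.* The unperturbed vectors (10) are polynomials in $\omega$ of degree at most $2m$. By the determinant formula for Gram–Schmidt, positive multiples of the columns of $\tilde Q_s$ are polynomials of degree at most $4m^2$. Let $R(\omega)$ be $\tilde Q_s^TM_1$ with its rows scaled accordingly.

For each $s$, consider the Gram determinant of (10) and the polynomials

$$4\lambda^8\det(RR^T)-(RR^T)_{ll}\det\big((RR^T)^{(l)}\big),\qquad 1\le l\le m-s,$$

where the superscript deletes row and column $l$. All of these are positive exactly when the vectors (10) are independent and $\gamma<2\lambda^4$. We have just shown that this holds with high probability, so none is the zero polynomial. There are at most $(m+1)^2$ of them, each of degree at most $10m^3$.

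By Lemma 2.3, outside a further probability $1/(4K)$, none has a zero within distance $t=K^{-c}$ of $\omega$, for $c$ large. They are then positive on the whole ball of radius $t$ about $\omega$.

*General perturbations.* Let $\Delta,\Psi,\Phi,e$ have norm at most $\zeta$. By Lemma 2.2, write $I+\Phi=TO$ with $T$ lower triangular and $O$ orthogonal. By (5),

$$\tilde MO^T=(I+\Psi)(M_1D^{-1}+\Delta)(DTD^{-1})D=M_1+\Delta''D,\qquad\|\Delta''\|\le K^c\zeta. \tag{12}$$

Also $(I+\Psi)M^\circ L=(\tilde MO^T)T^{-1}L$, and (11) applies to $T^{-1}L$. In the second grading step, replace $\tilde v$ by $O\tilde v$, which leaves $w$ unchanged.

It follows that (10) generates the same nested subspaces as the unperturbed vectors for some $\omega'$ with $\|\omega'-\omega\|\le K^c\zeta/\eta$. The value of $\gamma$ is also the same. For $\zeta=\eta K^{-c_0}$ and $c_0$ large, $\omega'$ lies in the ball above and $2\lambda^4\le K^{c_0}$. □

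We can now prove the main result.

**Theorem 2.1** *There are absolute constants $c_1$ and $c_*$ with the following property. Let $X$ have no zero column, let $y\ne0$, and suppose that $\varepsilon=K^{c_*}u<1$. Run steps 1–5 without overflow or underflow. Then with probability at least $1-\delta$ there are data $X^*,y^*$ with*

$$\|x_l^*-x_l\|\le\varepsilon\|x_l\|\quad(l=1,\dots,k),\qquad\|y^*-y\|\le\varepsilon\|y\|,$$

*on which (1) runs for $m$ steps in exact arithmetic. Its loadings $p_i^*$ and scores $t_i^*$ satisfy*

$$\|p_i-p_i^*\|\le\varepsilon,\qquad\|t_i-t_i^*\|\le\varepsilon\|t_i^*\|\qquad(i=1,\dots,m),$$

*where $p_i,t_i$ are the computed vectors. Moreover, $X^*,y^*$ have a decomposition (2) with $\|G-G^*\|\le\varepsilon$, and every computed $\alpha_i,\beta_i$ is within relative error $\varepsilon$ of $\alpha_i^*,\beta_i^*$.*

*Proof.* Assume the event of Lemma 2.6 for the first grading step. Apply it with $s=0$ and $\Psi=\Phi=0$ to the matrix $M^\circ=QW^\circ$ of Lemma 2.4. Since $W^\circ L$ is upper trapezoidal, $\tilde Q_0$ is $Q$ up to signs, and so $\gamma(W^\circ)\le K^{c_0}$. In particular $Y_1$ has no zero row.

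Lemma 2.6 therefore applies, conditionally, to the second step, and gives the same bound there. Both events hold with probability at least $1-2/K\ge1-\delta$. The rest of the proof is deterministic.

Write $W_1^\circ,W_2^\circ$ for the two matrices $W^\circ$. By Lemma 2.4, the rows of $YQ_2^T$ differ from those of $Y_1$, and hence from those of $W_1^\circ$, by relative amounts at most $K^c\eta_2$. The rows of $Y^T$ differ from those of $W_2^\circ$ by relative amounts at most $K^cu$. Lemma 2.1(c) gives

$$YQ_2^T=W_1^\circ(I+\Phi_1),\qquad Y^T=W_2^\circ(I+\Phi_2),\qquad\|\Phi_1\|\le K^c\eta_2,\quad\|\Phi_2\|\le K^cu. \tag{13}$$

We show by induction that $\gamma_h\le\Gamma=2K^{c_0}$ for every $h\le2m$. Suppose this holds for all smaller indices, and take $S$ from Lemma 2.5. For $h=0$ we have $S=Y$.

For the first grading step, put $\tilde M=Q_1U\,S\,(Q_2V)^T$ and $\tilde v=Q_1z$. By (7) and (13), these have the form (9) with

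$$\Psi=Q_1U(A-I)(Q_1U)^T,\qquad I+\Phi=(I+\Phi_1)\big(I+Q_2V(A'-I)(Q_2V)^T\big).$$

For the second, put $\tilde M=Q_2V\,S^TU^T$ and $\tilde v=z$. These have the form (9) with

$$\Psi=Q_2V(A'^T-I)(Q_2V)^T,\qquad I+\Phi=(I+\Phi_2)UA^TU^T.$$

The perturbations have norm at most $K^{c_2}\eta_2$ in the first case and $K^{c_2}u$ in the second, where $c_2$ depends on neither $h$ nor $c_1$. Choose $c_1=c_0+c_2$. Then Lemma 2.6 covers both cases.

Take $s=i$ in the first case, and write the vectors (10) in the basis $Q_1U$. The first $i$ become $\|z\|(SS^T)^le_1$, for $l<i$. By Lemma 2.5(a) and (b), such a vector is supported on its first $l+1$ coordinates.

The remaining vectors are the leading columns of $AU^T(W_1^\circ L)$. Since $U^T$ is a product of $i$ upper Hessenberg matrices, column $l$ is supported on its first $i+l$ coordinates. Thus the vectors (10) form an upper triangular matrix in this basis. They are independent, so $\tilde Q_i$ consists of the last $m-i$ columns of $Q_1U$, up to signs.

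Lemma 2.6 now shows that the last $m-i$ rows of $S$ have $\gamma\le K^{c_0}$. These are the last $m-i$ rows of $U^TY$, multiplied by $VA'$. By Lemma 2.1(b), those rows of $U^TY$ have $\gamma\le\Gamma$.

In the second case take $s=j$ and the basis $Q_2V$. The vectors (10) become $\|z\|(S^TS)^lS^Te_1$ for $l<j$, followed by the leading columns of $A'^TV^T(W_2^\circ L)$. They again form an upper triangular matrix, so the last $m-j$ rows of $S^T$ have $\gamma\le K^{c_0}$. These are the last $m-j$ rows of $V^TY^T$, multiplied by $UA^T$. Hence $\gamma_h\le\Gamma$, which completes the induction.

At $h=2m$, the matrix $S$ is lower bidiagonal, and its entries agree with those of $B$ to relative error $K^cu$. Independence in the second case, with $s=m$, shows that $z\neq0$ and that none of the bidiagonal entries is zero. They are therefore positive.

Return to $\tilde M,\tilde v$ of the first case, with $O$ as in (12). Step 1 gives $y_0=Q_0^Ty'$ for some $y'$ within $K^cu\|y\|$ of $y$. Put

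$$X^*=Q_0\tilde MO^T,\qquad y^*=y'+Q_0(\tilde v-y_0).$$

By (12) and the columnwise analysis of step 1, each column of $X^*$ is within relative distance $K^c\eta_1$ of that of $X$. The same holds for $y^*$ and $y$. These data satisfy (2) with

$$G^*=Q_0Q_1U,\qquad B^*=S,\qquad P^*=OQ_2V,\qquad\beta_1^*=\|z\|.$$

We have $\|O-I\|\le K^c\eta_2$, and the products in step 5 are formed with error at most $K^cu$. This bounds the errors in $G$ and $P$. The bound for the scores follows from (3), because its two exact terms are orthogonal. Since $\eta_1=K^{2c_1}u$, a large enough $c_*$ gives all the assertions. □

**Corollary 2.1** *On the event of Theorem 2.1, with $k\varepsilon\le1/10$, the following hold.*

(a) *For $r<m$, define $a\in\mathbb R^m$ by $a_1=1$, $a_{l+1}=-a_l\alpha_l/\beta_{l+1}$ for $l\le r$, and zeros thereafter. The computed vector $\beta_1G(e_1-a/\|a\|^2)$ is within $Cm\varepsilon\|y\|$ of the exact $r$-factor PLS fitted values for $X^*,y^*$.*

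(b) *Let $n\ge k$, and let $\sigma$ be the smallest singular value of $X$ after its columns are scaled to unit length. If $k\varepsilon\le\sigma/10$, then every singular value of $B$ is within relative error $Ck\varepsilon/\sigma$ of the corresponding singular value of $X$.*

*Proof.* By (3), the exact $G^*a$ spans the orthogonal complement of $t_1^*,\dots,t_r^*$ in the span of $g_1^*,\dots,g_{r+1}^*$. So the formula in (a), evaluated exactly, projects $y^*$ onto the first $r$ scores. The entries of $a$ involve only products and quotients, and so have relative errors at most $Cm\varepsilon$. This proves (a).

For (b), write $X=\bar XD$ with $\bar X$ having unit columns. Then

$$X^*=X+\Delta D=(I+\Delta\bar X^+)X,\qquad\|\Delta\bar X^+\|\le\sqrt k\,\varepsilon/\sigma.$$

Also $B=D_1B^*D_2$ for diagonal matrices with entries within $Ck\varepsilon$ of 1, found by matching the bidiagonal entries in succession as in [11]. Multiplication by $I+F$ changes each singular value by a relative amount at most the spectral norm of $F$, and (b) follows. □

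## 3 Discussion

For the complete decomposition, the method has the same order of cost as Goutis' recursion. By Theorem 2.1, a significand of $O(\log(nk/(\delta\varepsilon)))$ bits gives columnwise backward error $\varepsilon$, whatever the units of the predictors. A normwise bound gives the same conclusion only with additional bits that grow with the logarithm of the ratio between the largest and smallest column norms. Corollary 2.1(b) has the same dependence on the data as the bound for one-sided Jacobi [12]. Thus, up to a polynomial factor, reduction to bidiagonal form need not cost relative accuracy.

The result has three limitations.

- The exponent $c_*$ is large and we have not optimized it, so the theorem gives no useful numerical bound in double precision. We report no experiments. Lemma 2.5 is deterministic and more explicit, and may be the better guide to an implementation.
- The theorem bounds the backward error. If the exact factors are sensitive to small relative changes in the predictors, the computed ones can still be far from those of the original data.
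- The grading steps cost $O(nkm)$ even when only $r\ll m$ factors are wanted. We do not know whether the same guarantee is possible for every $r$ in $O(nkr)$ operations, or at the present cost without randomization.

## REFERENCES

1. T. Næs and H. Martens, *Commun. Statist. Simul. Comput.* **14**, 545–576 (1985).
2. I. S. Helland, *Commun. Statist. Simul. Comput.* **17**, 581–607 (1988).
3. C. Goutis, *A Fast Method to Compute Orthogonal Loadings Partial Least Squares*, Working Paper 95-55, Universidad Carlos III de Madrid (1995).
4. G. Golub and W. Kahan, *SIAM J. Numer. Anal.* **2**, 205–224 (1965).
5. S. Wold, A. Ruhe, H. Wold and W. J. Dunn III, *SIAM J. Sci. Stat. Comput.* **5**, 735–743 (1984).
6. R. Ralha, *Linear Algebra Appl.* **358**, 219–238 (2003).
7. J. L. Barlow, N. Bosner and Z. Drmač, *Linear Algebra Appl.* **397**, 35–84 (2005).
8. Å. Björck, *SIAM J. Matrix Anal. Appl.* **35**, 279–291 (2014).
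9. Å. Björck and U. G. Indahl, *J. Chemometrics* **31**, e2898 (2017).
10. N. J. Higham, *Accuracy and Stability of Numerical Algorithms*, 2nd ed., SIAM, Philadelphia (2002).
11. J. Demmel and W. Kahan, *SIAM J. Sci. Stat. Comput.* **11**, 873–912 (1990).
12. J. Demmel and K. Veselić, *SIAM J. Matrix Anal. Appl.* **13**, 1204–1245 (1992).
13. J. L. Barlow, *SIAM J. Matrix Anal. Appl.* **23**, 761–798 (2002).
14. D. P. Laurie, *J. Comput. Appl. Math.* **112**, 165–180 (1999).
15. G. W. Stewart, *SIAM J. Sci. Comput.* **20**, 1336–1348 (1999).
16. J. Demmel, I. Dumitriu and O. Holtz, *Numer. Math.* **108**, 59–91 (2007).
17. J. Banks, J. Garza-Vargas, A. Kulkarni and N. Srivastava, *Found. Comput. Math.* **23**, 1959–2047 (2023).
18. S. Basu and A. Lerario, *Math. Ann.* **387**, 79–109 (2023).
19. J. H. Wilkinson, *The Algebraic Eigenvalue Problem*, Clarendon Press, Oxford (1965).
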